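# A Short Proof of the Suboptimality Bounds for Offline Reinforcement Learning with Instrumental Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fu, Qi, Wang, Yang, Xu and Kosorok (2022) proposed three pessimistic methods for policy learning in a confounded Markov decision process. They bounded the suboptimality of each by $O(\log(NT)(NT)^{-1/2})$, given $N$ non-stationary trajectories of length $T$. We give a short, self-contained proof of their explicit bounds. One deterministic argument covers all three methods, because values and weights play interchangeable roles in it. One martingale argument controls the sampling error uniformly, with no coupling and no mixing coefficients. The proof also removes a Lipschitz assumption from the main result and a convexity assumption from its dual form.

## 1 Introduction

Offline reinforcement learning (RL) seeks a good policy from trajectories that were recorded in advance. If unrecorded variables influenced both the actions and their outcomes, those trajectories need not determine the value of a policy. Fu et al. (2022) restore identification with an instrumental variable (IV). They construct three pessimistic methods, based on the value function (VF), on marginalized importance sampling (MIS), and on a doubly robust (DR) combination. Their main result, stated as one theorem per method in their §§5.1–5.3, bounds the suboptimality of the learned policy.

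A proof has to overcome two difficulties. (i) Each method optimizes over nested confidence sets, with the inner set depending on a nuisance parameter chosen from the outer one. (ii) The sampling error must be controlled uniformly over five function classes, although the data are neither independent nor stationary.

For (i), we compare every empirical quantity directly with one population function $L^\pi(w,v)$, whatever nuisance parameter is used. This function is affine in each argument, and it equals the policy value as soon as either argument is correct. These properties are symmetric in $w$ and $v$, so one argument serves for all three methods. We never compare the confidence sets, or their minimizers, at two different nuisance parameters.

For (ii), we center each observation at its conditional mean given the distant past. The centered terms form interleaved martingales. What remains is bounded, for all functions at once, by a single random variable of small mean. Table 1 compares the two proofs.

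| Step | Fu et al. (2022) | This paper |
|---|---|---|
| Pessimism and nuisance error | Three analyses, with eleven lemmas in all (their §5, Appendices C–E) | Lemmas 5.5 and 5.6, shared by all methods |
| Dependent data | A $\beta$-mixing bound, a burn-in period, a stationary copy, alternating blocks, Berbee's coupling | Azuma's and Markov's inequalities (Lemma C.1) |
| Uniformity over the classes | Left implicit | Proved within Lemma C.1 |

*Table 1: Ingredients of the two proofs.*

**Contribution.** First, we reprove the three bounds (Theorem 5.7) for the same estimators and radii, with the same dependence on the problem parameters. No lemma of Fu et al. is assumed, and their Lipschitz condition on $\pi\mapsto V^\pi$ is not needed. Second, the same argument gives their bound under misspecification, for symmetric classes (Theorem 5.8). Third, it gives their bound for the dual formulation without convexity or strong duality (Theorem 6.1).

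**Related Work.** We know of no proof of these bounds other than the original one. The individual devices below are known, and our contribution is to reduce the theorem to them.

The IV weight is due to Wang and Tchetgen Tchetgen (2018) and Cui and Tchetgen Tchetgen (2021) for two actions. Its extension to $K$ actions, and the computation behind (3.1), are due to Fu et al. For other uses of IVs in RL, see Liao et al. (2024) and Xu et al. (2023).

Without confounding, $L^\pi$ and its double robustness appear in Tang et al. (2019) and Uehara et al. (2020). The closest precedent for our deterministic step is Jiang and Huang (2020). They use such a function to unify value learning and weight learning, and prove a pessimism guarantee at the population level. Pessimism over sets of functions with small loss is analyzed by Xie et al. (2021) and Zanette and Wainwright (2022).

Delayed centering with interleaved martingales comes from Duchi et al. (2012) and Agarwal and Duchi (2013); see also Abélès et al. (2024). We combine the martingales by Hölder's inequality, as Janson (2004) does for independent subfamilies, and then apply the chaining of Dudley (1967). This replaces the results of Berbee (1979) and Meitz and Saikkonen (2021) on which the original proof rests.

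**Roadmap.** Sections 2–4 describe the model, the identification result and the methods. Section 5 contains the main theorem, and Section 6 treats the dual formulation. The remaining proofs are in Appendices A–C.

## 2 Confounded Markov Decision Processes

**Confounded MDPs.** At time $t$ there is a state $S_t$, a hidden confounder $U_t$, an instrument $Z_t$, an action $A_t$ and a reward $R_t$. Instruments and actions range over the same $K\ge2$ vertices of a regular simplex. Thus $z^\top a=1$ if $z=a$, and $z^\top a=-1/(K-1)$ otherwise.

Write $O_t=(S_t,Z_t,A_t,R_t,S_{t+1})$. The data are $N$ independent copies $(O^i_t)_{0\le t<T}$ of a trajectory generated by a behavior policy from an arbitrary initial law. Put $n=NT\ge2$.

**Value Function and Performance Metric.** Under a policy $\pi$, the action $A_t$ is drawn from $\pi(\cdot\mid S_t)$. Given a discount $\gamma\in[0,1)$ and a known law $\nu$ on states, set
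$$V^\pi(s)=\mathbb E_\pi\Big[\sum_{t\ge0}\gamma^tR_t\,\Big|\,S_0=s\Big],\qquad J(\pi)=(1-\gamma)\,\nu(V^\pi).$$
Let $\pi^*$ maximize $J$ over a class $\Pi$, and let $\mathrm{SubOpt}(\pi)=J(\pi^*)-J(\pi)$.

**Notation.** We write $\mu(f)=\int f\,\mathrm d\mu$ and $\|\mu-\mu'\|_{\rm TV}=\sup_E|\mu(E)-\mu'(E)|$. For a function $f$ of a transition $O=(S,Z,A,R,S')$, let
$$\hat{\mathbb E}f=\frac1n\sum_{i=1}^N\sum_{t=0}^{T-1}f(O_t^i),\qquad \bar{\mathbb E}f=\frac1T\sum_{t=0}^{T-1}\mathbb Ef(O_t).$$
The assumptions involve an absolute constant $c_0\ge1$. The constants $c,c_1,c_2$ depend only on $c_0$, and $c$ may change between occurrences.

## 3 Assumptions and Identification Results

We write the Markov, IV and memorylessness conditions of Fu et al. (2022, §3) as a sampling scheme. As in their identification proofs, the law of $U_t$ given $S_t$ is the same at all times and under all policies.

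**Assumption 3.1.**

(a) At each time $t$ the following variables are drawn in order, each conditionally on everything before it:
$$U_t\sim q(\cdot\mid S_t),\quad Z_t\sim\Theta^*(S_t,\cdot),\quad A_t\sim b(\cdot\mid S_t,U_t,Z_t),\quad S_{t+1}\sim P(\cdot\mid S_t,U_t,A_t).$$
Following a policy $\pi$ changes only the draw of $A_t$.

(b) The reward $R_t\in[-1,1]$ is a fixed function of $(S_t,U_t,A_t,S_{t+1},U_{t+1})$.

(c) The compliance $\Delta^*(s,a)=\sum_z z^\top a\;b(a\mid s,u,z)$ does not depend on $u$.

(d) We have $|\Delta^*|\ge1/C_\Delta$ and $\Theta^*\ge1/C_\Theta$ everywhere.

Necessarily $C_\Delta\ge1$ and $C_\Theta\ge K\ge2$. Under $\pi$ the states form a Markov chain, with kernel $P^\pi$ and mean reward $r^\pi$. Let $d^\pi=(1-\gamma)\sum_{t\ge0}\gamma^t\nu(P^\pi)^t$, and let $d^b$ be the law of $S$ under $\bar{\mathbb E}$. We write $w^\pi$ for the density of $d^\pi$ with respect to $d^b$, when it exists.

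For $\theta=(\Delta,\Theta)$, with true value $\theta^*=(\Delta^*,\Theta^*)$, define
$$\rho^\pi_\theta=\frac{Z^\top A\;\pi(A\mid S)}{\Delta(S,A)\,\Theta(S,Z)}.$$
For bounded functions $w,v$ of the state, define
$$L^\pi(w,v)=(1-\gamma)\nu(v)+\bar{\mathbb E}\big[\rho^\pi_{\theta^*}\,w(S)\big(R+\gamma v(S')-v(S)\big)\big].$$

**Lemma 3.2.** Under Assumption 3.1, every bounded $F=F(S,A,R,S')$ satisfies
$$\bar{\mathbb E}[\rho^\pi_{\theta^*}F]=\int\mathbb E_\pi\big[F(S_0,A_0,R_0,S_1)\mid S_0=s\big]\,d^b(\mathrm ds).\tag{3.1}$$
Moreover,
$$L^\pi(w,v)-J(\pi)=\int(I-\gamma P^\pi)(v-V^\pi)\;\mathrm d\big(d^\pi-w\,d^b\big).\tag{3.2}$$
In particular, $L^\pi(w,v)=J(\pi)$ if $v=V^\pi$ or $w=w^\pi$.

The proof is in Appendix A.

## 4 IV-Assisted Pessimistic Methods

We now recall the methods of Fu et al. They use a class $\mathcal V$ of values, a class $\mathcal W$ of weights, and classes $\mathcal F_0,\mathcal F_1$ for $\Delta,\Theta$. A preliminary fit gives a data-dependent set $\mathsf{conf}\subseteq\mathcal F_0\times\mathcal F_1$, about which we use only Assumption 5.3 below.

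Table 2 lists the empirical quantities. Each depends on $(\theta,\pi)$ through $\rho=\rho_\theta^\pi$, and we suppress this dependence. The *target* of a quantity is its mean at $\theta=\theta^*$. The targets follow from the definition of $L^\pi$, with the first row also using (3.1) for $F=w(S)v(S)$.

| Quantity | Definition | Target |
|---|---|---|
| $\hat\Phi_{\rm vf}(v,w)$ | $\hat{\mathbb E}[\rho\,w(S)(R+\gamma v(S'))-w(S)v(S)]$ | $L^\pi(w,v)-L^\pi(0,v)$ |
| $\hat\Phi_{\rm mis}(w,v)$ | $(1-\gamma)\nu(v)+\hat{\mathbb E}[\rho\,w(S)(\gamma v(S')-v(S))]$ | $L^\pi(w,v)-L^\pi(w,0)$ |
| $\hat L_{\rm vf}(v)$ | $(1-\gamma)\nu(v)$ | $L^\pi(0,v)$ |
| $\hat L_{\rm mis}(w)$ | $\hat{\mathbb E}[\rho\,w(S)R]$ | $L^\pi(w,0)$ |
| $\hat L_{\rm dr}(w,v)$ | $(1-\gamma)\nu(v)+\hat{\mathbb E}[\rho\,w(S)(R+\gamma v(S')-v(S))]$ | $L^\pi(w,v)$ |

*Table 2: Empirical quantities and their targets.*

The excess losses are
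$$\hat M_{\rm vf}(v)=\sup_{w\in\mathcal W}\hat\Phi_{\rm vf}(v,w)-\inf_{v'\in\mathcal V}\sup_{w\in\mathcal W}\hat\Phi_{\rm vf}(v',w),$$
$$\hat M_{\rm mis}(w)=\sup_{v\in\mathcal V}\hat\Phi_{\rm mis}(w,v)-\inf_{w'\in\mathcal W}\sup_{v\in\mathcal V}\hat\Phi_{\rm mis}(w',v).$$
Fu et al. prescribe the same formula for the radii of both confidence sets, so we write $\alpha$ for both:
$$\mathsf C_{\rm vf}(\theta,\pi)=\{v\in\mathcal V:\hat M_{\rm vf}(v)\le\alpha\},\qquad \mathsf C_{\rm mis}(\theta,\pi)=\{w\in\mathcal W:\hat M_{\rm mis}(w)<\alpha\}.$$
The policies $\hat\pi_{\rm vf},\hat\pi_{\rm mis},\hat\pi_{\rm dr}$ maximize over $\Pi$ the respective scores
$$\begin{aligned}
\underline J_{\rm vf}(\pi)&=\inf\{\hat L_{\rm vf}(v):\theta\in\mathsf{conf},\ v\in\mathsf C_{\rm vf}(\theta,\pi)\},\\
\underline J_{\rm mis}(\pi)&=\inf\{\hat L_{\rm mis}(w):\theta\in\mathsf{conf},\ w\in\mathsf C_{\rm mis}(\theta,\pi)\},\\
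\underline J_{\rm dr}(\pi)&=\inf\{\hat L_{\rm dr}(w,v):\theta\in\mathsf{conf},\ w\in\mathsf C_{\rm mis}(\theta,\pi),\ v\in\mathsf C_{\rm vf}(\theta,\pi)\}.
\end{aligned}$$

## 5 Theoretical Results

Fix $\delta\in(0,1]$. The following assumptions are those of Fu et al. (2022, §5), with their Lipschitz condition omitted.

**Assumption 5.1.** Each $\mathcal H\in\{\mathcal F_0,\mathcal F_1,\mathcal V,\mathcal W,\Pi\}$ is covered by at most $c_0\epsilon^{-\mathfrak C_{\mathcal H}}$ sup-norm balls of radius $\epsilon$, for every $\epsilon\in(0,1]$. The members of these classes satisfy
$$|\Delta|\ge1/C_\Delta,\qquad\Theta\ge1/C_\Theta,\qquad\|v\|_\infty\le1/(1-\gamma),\qquad\|w\|_\infty\le C_*.$$

**Assumption 5.2.** Under the behavior policy, the Markov chain $X_t=(S_t,Z_t,U_t,A_t)$ has a kernel $Q$ and a stationary law $G$ with
$$\|Q^t(\omega,\cdot)-G\|_{\rm TV}\le\varphi(\omega)e^{-2\kappa t}\quad\text{for all }\omega,t.$$
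Here $\kappa>0$, $\mathbb E\varphi(X_0)\le c_0$ and $G(\varphi)\le c_0$.

**Assumption 5.3.** With probability at least $1-\delta/2$, we have $\theta^*\in\mathsf{conf}$, and every $(\Delta,\Theta)\in\mathsf{conf}$ satisfies
$$\bar{\mathbb E}\|(\Delta-\Delta^*)(S,\cdot)\|_1^2\le\xi_0^2\,\frac{C_\Delta\mathfrak C_{\mathcal F_0}}{n\kappa}\log\frac2\delta,\qquad
\bar{\mathbb E}\|(\Theta-\Theta^*)(S,\cdot)\|_1^2\le\xi_1^2\,\frac{C_\Theta\mathfrak C_{\mathcal F_1}}{n\kappa}\log\frac2\delta.$$

Fu et al. state this as two events with a generic failure probability. We have taken each at level $\delta/4$, which multiplies $\xi_0,\xi_1$ by at most $\sqrt3$.

**Assumption 5.4.** At least one of the following holds.

- **(VF)** $V^\pi\in\mathcal V$ for all $\pi\in\Pi$, $\ w^{\pi^*}\in\mathcal W$, and $\mathcal W=-\mathcal W$.
- **(MIS)** $w^\pi\in\mathcal W$ for all $\pi\in\Pi$, $\ V^{\pi^*}\in\mathcal V$, and $\mathcal V=-\mathcal V$.

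Put $\mathfrak C'=\mathfrak C_{\mathcal V}+\mathfrak C_{\mathcal W}+\mathfrak C_\Pi$ and $\mathfrak C=\mathfrak C'+\mathfrak C_{\mathcal F_0}+\mathfrak C_{\mathcal F_1}$. We normalize so that $\kappa\le1$, $C_*\ge1$ and $\mathfrak C'\ge1$; the assumptions persist when $\kappa$ is lowered or the other two are raised. Finally, set
$$B=\frac{C_\Delta C_\Theta C_*}{1-\gamma},\qquad \varepsilon(p)=\sqrt{\frac{\big(p+\log(2/\delta)\big)\log(n/\delta)}{n\kappa}}.$$

### 5.1 Theoretical Results for the Three Pessimistic Methods

In this subsection, $\hat\pi$ denotes $\hat\pi_{\rm vf}$ under (VF), $\hat\pi_{\rm mis}$ under (MIS), or $\hat\pi_{\rm dr}$ under either condition. Its score is denoted by $\underline J$.

Let $\mathrm{err}(\theta)$ be the supremum of the distance between a quantity in Table 2, computed at $\theta$, and its target. The supremum is over all five rows and all $(v,w,\pi)\in\mathcal V\times\mathcal W\times\Pi$. Put $\eta=\sup_{\theta\in\mathsf{conf}}\mathrm{err}(\theta)$. The first lemma is deterministic.

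**Lemma 5.5.** Let Assumptions 3.1, 5.1 and 5.4 hold. If $\theta^*\in\mathsf{conf}$ and $\alpha>2\,\mathrm{err}(\theta^*)$, then $\mathrm{SubOpt}(\hat\pi)\le2\alpha+6\eta$.

*Proof.* Rename the variables as follows.

- Under (VF), let $(x,y)=(v,w)$, $(\mathcal X,\mathcal Y)=(\mathcal V,\mathcal W)$, $x^\pi=V^\pi$ and $y^*=w^{\pi^*}$.
- Under (MIS), let $(x,y)=(w,v)$, $(\mathcal X,\mathcal Y)=(\mathcal W,\mathcal V)$, $x^\pi=w^\pi$ and $y^*=V^{\pi^*}$.

Write $\Lambda^\pi(x,y)=L^\pi(w,v)$, and let $\hat M$ and $\mathsf C$ be the excess loss and the confidence set for $x$. The two cases are now identical. By Lemma 3.2,
$$\Lambda^\pi(x^\pi,\cdot)\equiv J(\pi),\qquad\Lambda^{\pi^*}(\cdot,y^*)\equiv J(\pi^*).\tag{5.1}$$

Since $\Lambda^\pi(x,\cdot)$ is affine and $\mathcal Y=-\mathcal Y$,
$$M^\pi(x):=\sup_{y\in\mathcal Y}\big[\Lambda^\pi(x,y)-\Lambda^\pi(x,0)\big]=\sup_{y\in\mathcal Y}\big|\Lambda^\pi(x,y)-\Lambda^\pi(x,0)\big|.$$
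The bracket is the target of $\hat\Phi(x,y)$. Suprema and infima preserve uniform error bounds, so
$$\Big|\hat M(x)-\Big(M^\pi(x)-\inf_{\mathcal X}M^\pi\Big)\Big|\le2\,\mathrm{err}(\theta).\tag{5.2}$$
By (5.1), $\inf_{\mathcal X}M^\pi=M^\pi(x^\pi)=0$. Hence $x^\pi\in\mathsf C(\theta^*,\pi)$, and $M^\pi\le\alpha+2\eta$ on $\mathsf C(\theta,\pi)$ for every $\theta\in\mathsf{conf}$.

Each number in the infimum defining $\underline J(\pi)$ is within $\eta$ of its target $\Lambda^\pi(x,y)$, where $x\in\mathsf C(\theta,\pi)$. For the VF and MIS methods, $y=0$. For the DR method, $y$ lies in the other confidence set, which is a nonempty subset of $\mathcal Y$ because $\alpha>0$.

Choosing $\theta=\theta^*$, $x=x^\pi$ and any admissible $y$ gives
$$\underline J(\pi)\le J(\pi)+\eta\qquad\text{for all }\pi\in\Pi.\tag{5.3}$$
At $\pi^*$, every admissible pair $(x,y)$ satisfies
$$J(\pi^*)-\Lambda^{\pi^*}(x,y)=\Lambda^{\pi^*}(x,y^*)-\Lambda^{\pi^*}(x,y)\le2M^{\pi^*}(x)\le2\alpha+4\eta.\tag{5.4}$$
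Therefore $J(\pi^*)-2\alpha-5\eta\le\underline J(\pi^*)\le\underline J(\hat\pi)\le J(\hat\pi)+\eta$. ∎

The second lemma bounds the two errors.

**Lemma 5.6.** Under Assumptions 3.1 and 5.1–5.3, with probability at least $1-\delta$, we have $\theta^*\in\mathsf{conf}$ and
$$\mathrm{err}(\theta^*)\le c_1B\,\varepsilon(\mathfrak C'),\qquad\eta\le c\,C_\Delta C_\Theta B\,(1+\xi_0+\xi_1)\,\varepsilon(\mathfrak C).$$

The proof is in §B.1. The main theorem follows.

**Theorem 5.7.** Let Assumptions 3.1 and 5.1–5.4 hold. If $\alpha>2c_1B\,\varepsilon(\mathfrak C')$, then with probability at least $1-\delta$,
$$\mathrm{SubOpt}(\hat\pi)\le2\alpha+c\,C_\Delta C_\Theta B\,(1+\xi_0+\xi_1)\,\varepsilon(\mathfrak C).\tag{5.5}$$
In particular, suppose that $\delta\ge1/(c_0n^2)$, and take the radius of Fu et al.,
$$\alpha=c_2B\sqrt{\frac{\mathfrak C'}{NT\kappa}\log\frac2\delta\,\log(NT)},$$
with $c_2$ a sufficiently large constant. Then with probability at least $1-\delta$,
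$$\mathrm{SubOpt}(\hat\pi)\le c\,\frac{C_\Delta^2C_\Theta^2C_*}{1-\gamma}\,(1+\xi_0+\xi_1)\sqrt{\frac{\mathfrak C}{NT\kappa}\log\frac2\delta\,\log(NT)}.\tag{5.6}$$

*Proof.* Lemmas 5.5 and 5.6 give (5.5). For $p\ge1$ we have $p+\log(2/\delta)\le3p\log(2/\delta)$. For $\delta\ge1/(c_0n^2)$ we have $\log(n/\delta)\le c\log n$. Thus
$$\varepsilon(p)\le c\sqrt{p\log(2/\delta)\log n/(n\kappa)}.$$
The stated radius is therefore admissible, and (5.5) yields (5.6). ∎

**Comparison with the original statements.** Fu et al. print $\xi_0+\xi_1$ in place of $1+\xi_0+\xi_1$, and their VF bound has an extra Lipschitz factor $L_\Pi$. Their proofs absorb into these factors terms that contain neither, so both are understood to be bounded below by a constant. The same convention applies to $1/\kappa$ and $\mathfrak C'$.

Some such convention is necessary. One may take $\xi_0=\xi_1=0$ when $\theta^*$ is known, and any $\kappa$ when the $X_t$ are independent. A literal reading would then promise exact optimality from a finite sample.

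We also write $\log(2/\delta)$, as their concentration inequality does, where their theorems write $\log(1/\delta)$. The two agree within a factor of $2$ for $\delta\le1/2$. With these conventions, (5.6) contains all three of their theorems.

### 5.2 Theoretical Results under Misspecification

Let $\tilde v^\pi$ minimize $\sup_{w\in\mathcal W}[L^\pi(w,v)-L^\pi(0,v)]$ over $v\in\mathcal V$. Let $\tilde w^\pi$ minimize $\sup_{v\in\mathcal V}[L^\pi(w,v)-L^\pi(w,0)]$ over $w\in\mathcal W$.

**Theorem 5.8.** In Theorem 5.7, replace Assumption 5.4 by either of the following conditions.

(a) $\|V^\pi-\tilde v^\pi\|_\infty\le\epsilon_{\mathcal V}$ for all $\pi\in\Pi$, $\ \|w^{\pi^*}-\tilde w^{\pi^*}\|_\infty\le\epsilon_{\mathcal W}$, and $\mathcal W=-\mathcal W$.

(b) $\|w^\pi-\tilde w^\pi\|_\infty\le\epsilon_{\mathcal W}$ for all $\pi\in\Pi$, $\ \|V^{\pi^*}-\tilde v^{\pi^*}\|_\infty\le\epsilon_{\mathcal V}$, and $\mathcal V=-\mathcal V$.

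Then (5.5) and (5.6) hold for $\hat\pi_{\rm dr}$ after adding $6\big(C_*\epsilon_{\mathcal V}+\epsilon_{\mathcal W}/(1-\gamma)\big)$ to their right-hand sides.

The proof is in §B.2. Both cases use the same event, so the smaller term may be taken when both apply. The corresponding result of Fu et al. has the factor $3C_\Delta C_\Theta\ge6$ in place of $6$. Their statement does not list the symmetry of the classes, but their proof uses it to bound absolute values by one-sided suprema.

## 6 Dual Formulation

For known $\theta^*$, Fu et al. (2022, §6) also study the policy $\hat\pi^\dagger$ that maximizes
$$J^\dagger(\pi)=\sup_{\lambda\ge0}\,\inf_{v\in\mathcal V}\Big\{(1-\gamma)\nu(v)+\lambda\big(\hat M_{\rm vf}(v)-\alpha\big)\Big\},$$
where $\hat M_{\rm vf}$ is computed at $(\theta^*,\pi)$. They assume that $\mathcal V$ is convex and invoke strong duality. It suffices instead to try $\lambda=1$, which corresponds to a minimax value bound of Jiang and Huang (2020).

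**Theorem 6.1.** Let Assumptions 3.1, 5.1, 5.2 and (VF) hold, and let $\alpha>2c_1B\,\varepsilon(\mathfrak C')$. Then $\mathrm{SubOpt}(\hat\pi^\dagger)\le2\alpha$ with probability at least $1-\delta$.

*Proof.* Apply Lemma 5.6 with $\mathsf{conf}=\mathcal F_0\times\mathcal F_1=\{\theta^*\}$. With the stated probability, $2\,\mathrm{err}(\theta^*)<\alpha$. By (5.2), the choice $v=V^\pi$ then gives $J^\dagger(\pi)\le J(\pi)$ for every $\pi$. The choice $\lambda=1$, with (5.2) and $w^{\pi^*}\in\mathcal W$, gives
$$J^\dagger(\pi^*)\ge\inf_{v\in\mathcal V}\big\{L^{\pi^*}(0,v)+M^{\pi^*}(v)\big\}-2\alpha\ge\inf_{v\in\mathcal V}L^{\pi^*}(w^{\pi^*},v)-2\alpha=J(\pi^*)-2\alpha.$$
Hence $J(\hat\pi^\dagger)\ge J^\dagger(\hat\pi^\dagger)\ge J^\dagger(\pi^*)\ge J(\pi^*)-2\alpha$. ∎

## 7 Conclusion

The VF, MIS and DR guarantees of Fu et al. are instances of the single inequality $\mathrm{SubOpt}\le2\alpha+6\eta$. The instrument supplies the identity (3.2) behind that inequality. Temporal dependence matters only when the sampling error is bounded, and there a martingale argument suffices.

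## A Proof of the Result in §3

*Proof of Lemma 3.2.* Let $\bar F(s,u,a)$ be the conditional mean of $F(S_t,A_t,R_t,S_{t+1})$ given $(S_t,U_t,Z_t,A_t)=(s,u,z,a)$. By Assumption 3.1(a) and (b), it does not depend on $z$, on $t$ or on the policy. Given $(S_t,U_t)=(s,u)$, the conditional mean of $\rho^\pi_{\theta^*}F$ under the behavior policy is
$$\sum_{a,z}\Theta^*(s,z)\,b(a\mid s,u,z)\,\frac{z^\top a\;\pi(a\mid s)}{\Delta^*(s,a)\Theta^*(s,z)}\,\bar F(s,u,a)=\sum_a\pi(a\mid s)\,\bar F(s,u,a),$$
by Assumption 3.1(c). Integrating against $q(\mathrm du\mid s)\,d^b(\mathrm ds)$ gives (3.1). In particular,
$$L^\pi(w,v)=(1-\gamma)\nu(v)+\int w\,\big(r^\pi-(I-\gamma P^\pi)v\big)\,\mathrm dd^b.\tag{A.1}$$

Put $g=v-V^\pi$. The Bellman equation $r^\pi=(I-\gamma P^\pi)V^\pi$ turns (A.1) into
$$L^\pi(w,v)-J(\pi)=(1-\gamma)\nu(g)-\int w\,(I-\gamma P^\pi)g\,\mathrm dd^b.$$
The series defining $d^\pi$ telescopes to give $(1-\gamma)\nu(g)=\int(I-\gamma P^\pi)g\,\mathrm dd^\pi$. This proves (3.2). ∎

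## B Proofs of Results in §5

### B.1 Proof of Lemma 5.6

Each of the four integrands under $\hat{\mathbb E}$ in Table 2 has the form $f=\rho^\pi_\theta F+F'$. Here $F$ is $w(S)$ times a sum of some of the terms $R$, $\gamma v(S')$, $-v(S)$, and $F'$ is $0$ or $-w(S)v(S)$. Thus
$$|\rho^\pi_\theta|\le C_\Delta C_\Theta,\qquad|F|\le\frac{2C_*}{1-\gamma},\qquad|f|\le3B.$$
The quantity minus its target equals
$$(\hat{\mathbb E}-\bar{\mathbb E})f+\bar{\mathbb E}\big[(\rho^\pi_\theta-\rho^\pi_{\theta^*})F\big].\tag{B.1}$$

**Upper Bounding the First Term.** Move one of $v,w,\pi$ by at most $\epsilon$ in sup norm within its class. Then $f$ changes by at most $3B\epsilon$, $3B\epsilon$ or $2B\epsilon$, respectively. Moving $\Delta$ or $\Theta$ in the same way changes $f$ by at most $2C_\Delta B\epsilon$ or $2C_\Theta B\epsilon$.

Cover each class by balls of radius $2^{-k-1}$, and pick one member of the class from each ball that meets it. Taking products gives the following $2^{-k}$-nets.

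- The functions $f/(8B)$ with $\theta=\theta^*$ have a net of size at most $4c_0^3\,2^{(k+1)\mathfrak C'}\le e^{ck\mathfrak C'}$.
- The functions $f/(12C_\Delta C_\Theta B)$ with $\theta\in\mathcal F_0\times\mathcal F_1$ have a net of size at most $4c_0^5\,2^{(k+1)\mathfrak C}\le e^{ck\mathfrak C}$.

Apply Lemma C.1 to both families at level $\delta/4$, which changes $\varepsilon(\cdot)$ by at most a constant factor. With probability at least $1-\delta/2$, the first term of (B.1) is then uniformly bounded in absolute value by $c_1B\,\varepsilon(\mathfrak C')$ at $\theta^*$, and by $c\,C_\Delta C_\Theta B\,\varepsilon(\mathfrak C)$ over $\mathcal F_0\times\mathcal F_1$.

**Upper Bounding the Second Term.** This term vanishes at $\theta^*$. In general,
$$\rho^\pi_\theta-\rho^\pi_{\theta^*}=\rho^\pi_{(\Delta,\Theta^*)}\,\frac{\Theta^*-\Theta}{\Theta}+\rho^\pi_{\theta^*}\,\frac{\Delta^*-\Delta}{\Delta}.$$
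The first summand is at most $C_\Delta C_\Theta|\Theta-\Theta^*|(S,Z)/\Theta^*(S,Z)$ in absolute value. Given $S$, this bound has mean $C_\Delta C_\Theta\|(\Theta-\Theta^*)(S,\cdot)\|_1$.

For the second summand, apply (3.1) to $F\,(\Delta^*-\Delta)/\Delta$. This function does not involve $Z$, and its absolute value is at most $\|F\|_\infty C_\Delta\|(\Delta-\Delta^*)(S,\cdot)\|_1$. Together, these bounds give
$$\big|\bar{\mathbb E}[(\rho^\pi_\theta-\rho^\pi_{\theta^*})F]\big|\le2B\;\bar{\mathbb E}\Big[\|(\Delta-\Delta^*)(S,\cdot)\|_1+\|(\Theta-\Theta^*)(S,\cdot)\|_1\Big].$$
On the event of Assumption 5.3, the right side is at most $2B(\xi_0\sqrt{C_\Delta}+\xi_1\sqrt{C_\Theta})\,\varepsilon(\mathfrak C)$ for all $\theta\in\mathsf{conf}$. This uses the Cauchy–Schwarz inequality and $\log(2/\delta)\le\log(n/\delta)$. A union bound completes the proof. ∎

### B.2 Proof of Theorem 5.8

Work on the event of Lemma 5.6. Use the notation from the proof of Lemma 5.5, with (a) in the role of (VF) and (b) in the role of (MIS). Let $\tilde x^\pi\in\mathcal X$ and $\tilde y\in\mathcal Y$ be the given approximations to $x^\pi$ and $y^*$. In case (a) put $\beta_x=2C_*\epsilon_{\mathcal V}$ and $\beta_y=2\epsilon_{\mathcal W}/(1-\gamma)$. In case (b) exchange these two values.

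Formula (A.1) gives two Lipschitz bounds in sup norm.

- If $\|w\|_\infty\le C_*$, then $L^\pi(w,v)$ and $L^\pi(w,v)-L^\pi(0,v)$ are $2C_*$-Lipschitz in $v$.
- If $\|v\|_\infty\le1/(1-\gamma)$, then $L^\pi(w,v)$ and $L^\pi(w,v)-L^\pi(w,0)$ are $2/(1-\gamma)$-Lipschitz in $w$.

With (5.1), they imply that for all $x\in\mathcal X$ and $y\in\mathcal Y$,
$$|\Lambda^\pi(\tilde x^\pi,y)-J(\pi)|\le\beta_x,\qquad\inf_{\mathcal X}M^\pi=M^\pi(\tilde x^\pi)\le\beta_x,\qquad|\Lambda^{\pi^*}(x,\tilde y)-J(\pi^*)|\le\beta_y.$$
By (5.2), $\tilde x^\pi\in\mathsf C(\theta^*,\pi)$, and $M^\pi\le\alpha+2\eta+\beta_x$ on $\mathsf C(\theta,\pi)$ for every $\theta\in\mathsf{conf}$.

Now use $\tilde x^\pi$ and $\tilde y$ in place of $x^\pi$ and $y^*$. The bound (5.3) increases by $\beta_x$, and the bound (5.4) increases by $2\beta_x+\beta_y$. The total increase is $3\beta_x+\beta_y\le6\big(C_*\epsilon_{\mathcal V}+\epsilon_{\mathcal W}/(1-\gamma)\big)$. ∎

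## C Auxiliary Result: Uniform Concentration

We use the inequality of Azuma (1967) in the following form. If $\zeta_1,\dots,\zeta_\ell$ are martingale differences with $|\zeta_j|\le\sigma$, then $\mathbb E\exp(\lambda\sum_j\zeta_j)\le\exp(\ell\lambda^2\sigma^2/2)$ for all real $\lambda$.

**Lemma C.1.** Let Assumptions 3.1 and 5.2 hold with $\kappa\le1$, and let $p\ge1$. Let $\mathcal H$ be a class of functions of $O$ with $\|f\|_\infty\le1$. Suppose that for each $k\ge1$ it has a sup-norm $2^{-k}$-net of size at most $e^{kp}$. Then for any $\delta\in(0,1]$, with probability at least $1-\delta$,
$$\sup_{f\in\mathcal H}\big|(\hat{\mathbb E}-\bar{\mathbb E})f\big|\le c\,\varepsilon(p).$$

*Proof.* Put $m=\lceil\kappa^{-1}\log(n/\delta)\rceil\le2\kappa^{-1}\log(n/\delta)$. Recall that $O_t$ is a fixed function of $(X_t,X_{t+1})$. For bounded $f$, let $\bar f(\omega)$ be the mean of $f(O_0)$ for the chain started at $\omega$, and define
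$$f_t=\begin{cases}\mathbb Ef(O_t),&t<2m,\\[2pt] Q^m\bar f(X_{t-m})=\mathbb E[f(O_t)\mid X_0,\dots,X_{t-m}],&t\ge2m.\end{cases}$$
Write $f_t^i$ for this variable on trajectory $i$. Then $(\hat{\mathbb E}-\bar{\mathbb E})f=D(f)+D'(f)$, where
$$D(f)=\frac1n\sum_{i,t}\big(f(O^i_t)-f^i_t\big),\qquad D'(f)=\frac1n\sum_{i,t}\big(f^i_t-\mathbb Ef_t\big).$$

**Upper Bounding $D'$.** Let $h=\min\{1,\varphi e^{-2\kappa m}\}$. For every $f\in\mathcal H$ we have $|Q^m\bar f-G(\bar f)|\le2h$. Hence
$$\sup_{f\in\mathcal H}|D'(f)|\le\frac2n\sum_i\sum_{2m\le t<T}\big(h(X^i_{t-m})+\mathbb Eh(X_{t-m})\big).$$
Since $0\le h\le1$, for every $j\ge m$,
$$\mathbb Eh(X_j)\le G(h)+e^{-2\kappa j}\,\mathbb E\varphi(X_0)\le2c_0e^{-2\kappa m}\le2c_0(\delta/n)^2.$$
By Markov's inequality, $\sup_f|D'(f)|\le16c_0/n^2\le c\,\varepsilon(p)$ with probability at least $1-\delta/2$.

**Upper Bounding $D$ for One Function.** Fix any bounded $f$. Split $nD(f)=\sum_{j=0}^{2m-1}D_j$ according to the residue $j$ of $t$ modulo $2m$, and let $n_j\ge0$ be the number of terms in $D_j$. List these terms trajectory by trajectory, in order of time.

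They are martingale differences bounded by $2\|f\|_\infty$. Indeed, different trajectories are independent, and a term with $t<2m$ is centered and comes first in its trajectory. For $t\ge2m$, the earlier terms from the same trajectory are functions of $X_0,\dots,X_{t-2m+1}$, and $t-2m+1\le t-m$.

Hölder's and Azuma's inequalities now give
$$\mathbb Ee^{\lambda nD(f)}\le\prod_j\big(\mathbb Ee^{2m\lambda D_j}\big)^{1/(2m)}\le\prod_je^{4m\lambda^2n_j\|f\|_\infty^2}=e^{4mn\lambda^2\|f\|_\infty^2}.$$
Optimizing over $\lambda$ yields, for all $u>0$,
$$\mathbb P\Big(|D(f)|>4\|f\|_\infty\sqrt{mu/n}\Big)\le2e^{-u}.\tag{C.1}$$

**Upper Bounding $D$ over the Class.** For $f\in\mathcal H$, let $f^{(k)}$ be a nearest point of the $k$-th net, and let $f^{(0)}=0$. The increment $f^{(k)}-f^{(k-1)}$ has sup norm at most $3\cdot2^{-k}$, and it ranges over at most $e^{2kp}$ functions.

Put $u_0=2p+\log(8/\delta)$, and apply (C.1) with $u=ku_0$ to every increment of level $k$. The total failure probability is at most $2\sum_{k\ge1}(\delta/8)^k\le\delta/2$.

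The map $D$ is linear and satisfies $|D(f)|\le2\|f\|_\infty$, so $D(f)=\sum_{k\ge1}D(f^{(k)}-f^{(k-1)})$. Outside the failure event, every $f\in\mathcal H$ therefore satisfies
$$|D(f)|\le12\sqrt{mu_0/n}\,\sum_{k\ge1}\sqrt k\,2^{-k}\le24\sqrt{mu_0/n}\le c\,\varepsilon(p).$$
Adding the bounds on $D$ and $D'$ proves the lemma. ∎
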